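# Low-Curvature Predictive Codes Are Feedforward

Claude

*Autonomous unpublished manuscript*

## Abstract

Locally-linear control from pixels needs a latent space that retains the state and has predictable, nearly linear dynamics. The PC3 objective of Shu et al. (2020) rewards all three properties, and adds fixed noise to the code to stop the latent space from shrinking. In this paper, we determine when the three are compatible, for deterministic analytic systems that satisfy an accessibility condition. Each such system has a finite-dimensional space $W$ of *feedforward features*, which respond affinely to the action with gains that depend on one another in a triangular order. We prove that every encoder with small consistency and curvature losses is close to an affine function of these features. The squared error is linear in the losses, with a constant independent of the latent dimension. Conversely, all of $W$ can be encoded above the noise while both losses vanish. It follows that the PC3 objective either expands the latent map without bound or, under strong enough regularization, is maximized only by collapsed encoders.

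## 1. Introduction

Learning Controllable Embedding (LCE) methods encode observations into a latent space and plan there by linearizing a learned model (Watter et al., 2015; Banijamali et al., 2018). Levine et al. (2020) proposed penalizing the curvature of this model. Shu et al. (2020) then removed the decoder. Their Predictive Coding-Consistency-Curvature (PC3) objective combines a contrastive term, a latent likelihood and the curvature penalty. Gaussian noise of fixed variance is added to the next code, so information counts only if it is stored at a scale above the noise.

Each term has its own justification. We ask whether they can be satisfied together: *what can a noisy code retain about the state when its dynamics must be consistent and have low curvature?* The encoder is an arbitrary function and the latent dimension is unrestricted, so one might expect every system to be flattened by a large enough model. We show that the answer is a specific, and often trivial, part of the state. We make four contributions.

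1. We define the space $W$ of feedforward features, and prove that every low-loss encoder is close to an affine function of them, at the optimal rate and in every latent dimension.
2. We give a matching construction. A quantity can be recovered from the noisy code at vanishing loss exactly when it is a function of the features in $W$.
3. We deduce a dichotomy between unbounded expansion and collapse for the PC3 objective.
4. We work out examples. A unicycle can keep its whole state if its heading is confined to an interval, and nothing if the heading ranges over the circle. An exactly sampled pendulum with a small time step can keep nothing.

## 2. Background

Let $\mathcal M$ be a $d$-dimensional product of lines and circles. States are sampled from a bounded, connected, open, subanalytic set $\mathcal X\subseteq\mathcal M$, such as a box or an energy sublevel set. Actions lie in a bounded open box $\mathcal U\subset\mathbb R^m$ centered at the origin. The dynamics $f:\mathcal M\times\mathbb R^m\to\mathcal M$ are real analytic, and $f_u=f(\cdot,u)$ is a diffeomorphism for each $u\in\overline{\mathcal U}$.

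As in the experiments of Shu et al., $X$ and $U$ are independent and uniform. We set
$$X'=f(X,U),\qquad \mathcal X'=f(\mathcal X\times\mathcal U),\qquad \mathcal X_0=\mathcal X\cap\mathcal X',$$
and assume $\mathcal X_0\neq\emptyset$. The set $\mathcal X'$ is open and connected. By a change of variables, the density of $X'$ is bounded above, and is bounded below on compact subsets of $\mathcal X'$.

A *model* consists of a dimension $n$, a bounded measurable encoder $E:\mathcal M\to\mathbb R^n$, and latent dynamics $F(\cdot\mid z,u)=\mathcal N(g(z,u),\Sigma)$. Here $g$ is $C^1$ and $\Sigma$ is any constant positive definite matrix. An injective rendering of states as images can be absorbed into $E$, so we identify states with observations.

Fix a batch size $K\ge2$, and let $\epsilon\sim\mathcal N(0,\sigma^2I)$ and $\eta=(\eta_z,\eta_u)\sim\mathcal N(0,\delta^2I)$. Write $P=(E(X),U)$, and use subscripts for independent samples. The three PC3 terms are
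$$
\begin{aligned}
\ell_{\rm cpc}&=\mathbb E\ln\frac{F(E(X_1')+\epsilon\mid P_1)}{\frac1K\sum_{j=1}^KF(E(X_1')+\epsilon\mid P_j)},\\
\ell_{\rm cons}&=\mathbb E\ln F(E(X')+\epsilon\mid P),\\
\ell_{\rm curv}&=\mathbb E\,|g(P+\eta)-\nabla g(P+\eta)\eta-g(P)|^2 .
\end{aligned}
$$
Let $\Delta=-\frac n2\ln(2\pi e\sigma^2)-\ell_{\rm cons}$ be the consistency gap, and let $r=E(X')-g(P)$. Optimizing over $\Sigma$ gives
$$\Delta\ge\tfrac12\ln\det\big(I+\mathbb E\,rr^\top/\sigma^2\big)\ge\tfrac12\ln\big(1+\mathbb E|r|^2/\sigma^2\big).\tag{1}$$
When $\Sigma=\sigma^2I$, we have $\Delta=\mathbb E|r|^2/2\sigma^2$. For positive weights $\lambda_i$, define
$$\mathcal L=\Delta+\ell_{\rm curv},\qquad J=\lambda_1\ell_{\rm cpc}-\lambda_2\Delta-\lambda_3\ell_{\rm curv}.$$
We call $\mathcal L$ the *loss*. For fixed $n$, $J$ is the PC3 objective up to an additive constant. It is at most $\lambda_1\ln K$, and a constant encoder achieves $J=0$.

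Matrix norms are Frobenius norms. Positive constants $C$ and $c$ may depend on the system, $\sigma$ and $\delta$, but never on the model or on $n$.

## 3. Feedforward Features

Low curvature restricts an encoder in two ways. The next code must be nearly affine in the action, and the slope must be nearly equal at states with nearby codes. We study these restrictions in turn, and then show that they are the only ones.

### 3.1. Features That Respond Affinely to the Action

**Definition 1.** A function $h\in L^2(X')$ is an *affine feature* if
$$h(f(x,u))=\alpha_h(x)+\beta_h(x)\cdot u\tag{2}$$
for almost every $(x,u)\in\mathcal X\times\mathcal U$. We call $\alpha_h$ its *drift* and $\beta_h$ its *gain*. The feature is *additive* if its gain is constant. Let $V$ be the space of affine features with $\mathbb E\,h(X')=0$.

Call two states $x,y$ *linked* if they have a common successor, that is, $f_u(x)=f_v(y)$ for some $u,v\in\mathcal U$. The following condition is in force unless we say otherwise.

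**Assumption 1 (accessibility).** For every $x_0\in\overline{\mathcal X}$, the endpoints of the chains $x_0,x_1,\dots,x_l$ of successively linked states, with $l\geq1$ and $x_1,\dots,x_l\in\mathcal X$, form a set of positive measure.

The assumption allows underactuated systems, including the single-input pendulum of Section 5. It yields an inequality of Korn type (proved in Appendix A.1).

**Lemma 1.** *The space $V$ is finite-dimensional. Each $h\in V$ has a version for which (2) holds everywhere and $h,\alpha_h,\beta_h$ are bounded analytic functions with subanalytic graphs. For every $h\in L^2(X')$ with mean zero,*
$$\operatorname{dist}_{L^2(X')}(h,V)^2\le C\min_{\alpha,\beta}\mathbb E\,|h(X')-\alpha(X)-\beta(X)\cdot U|^2 .$$

### 3.2. Reading the Gain from a Perturbed Code

The next lemma contains everything that our upper bounds use about the latent dynamics (proved in Appendix A.2).

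**Lemma 2.** *Consider a model with $\mathcal L\le1$. Let $a(x)+b(x)u$ be the least-squares affine fit to $u\mapsto E(f(x,u))$ on $\mathcal U$. Then there is a continuous $B:\mathbb R^n\to\mathbb R^{n\times m}$ with*
$$\mathbb E\,|E(X')-a(X)-b(X)U|^2+\mathbb E\,\|b(X)-B(E(X)+\eta_z)\|^2\le C\mathcal L .$$

The second term explains why some affine features cannot be used. Multiplying a feature by $s$ lifts it above the noise, but also multiplies its gain by $s$. The gain must then be readable from the perturbed code with error much smaller than $1/s$, whereas the feature itself is resolved only to order $1/s$. The gain must therefore be determined by other features that are stored at a larger scale. This suggests an ordering.

**Definition 2.** A subspace $S\subseteq V$ is *feedforward* if it has a basis $w=(w_1,\dots,w_N)$, with gains $\beta=(\beta_1,\dots,\beta_N)$, such that almost everywhere on $\mathcal X_0$:

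- **(F1)** $\beta$ equals a measurable function of $w$;
- **(F2)** for each $k$, the differential of every entry of $\beta_k$ lies in the span of $dw_1,\dots,dw_{k-1}$.

A sum of two feedforward subspaces is feedforward: concatenate the bases and drop each element that is a linear combination of earlier ones. Hence there is a largest feedforward subspace, which we denote by $W$.

The definition places no condition on the drifts. By (F2) and analyticity, $\beta_1$ is constant on $\mathcal X$. Thus $W\ne\{0\}$ *if and only if there is a nonconstant additive feature.*

### 3.3. Characterization of Low-Curvature Codes

Let $w=(w_1,\dots,w_N)$ be a basis of $W$ as in Definition 2. Our two main results are proved in Appendices A.3 and A.4.

**Theorem 1 (rigidity).** *There are $C,\mathcal L_0>0$ such that every model with $\mathcal L\le\mathcal L_0$, in any latent dimension $n$, satisfies*
$$\min_{z_0\in\mathbb R^n,\ A\in\mathbb R^{n\times N}}\mathbb E\,|E(X')-z_0-Aw(X')|^2\le C\mathcal L .$$

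**Theorem 2 (realization).** *For all large $s$, there is a model with $n=O(\ln s)$ and $\mathcal L=O(s^{-c})$ whose first $N$ coordinates on $\mathcal X'$ are $s^Nw_1,\,s^{N-1}w_2,\dots,sw_N$.*

The rate in Theorem 1 is optimal. Take a bounded, mean-zero $h\perp W$ of unit norm, and let $E=th$, $g=0$ and $\Sigma=\sigma^2$. The left side is $t^2$, and $\mathcal L=t^2/2\sigma^2$.

Call a bounded measurable function $\phi$ *recoverable* if there are models with $\mathcal L\to0$, encoders $E_k$ and measurable read-outs $\psi_k$ such that $\psi_k(E_k(X')+\epsilon)\to\phi(X')$ in probability. The two theorems answer our question (see Appendix A.5).

**Corollary 1.** *A function is recoverable if and only if it agrees almost everywhere on $\mathcal X'$ with a measurable function of $w$. The whole state is recoverable if and only if $w$ is injective outside a null set.*

Assumption 1 cannot simply be dropped. Let $\mathcal X$ be the two-dimensional torus and $f(x,u)=x+u\omega$ with $\omega=(1,\sqrt2)$. A Fourier expansion shows that $V=\{0\}$. For $k\in\mathbb Z^2\setminus\{0\}$, the encoder $E=s(\cos k\cdot x,\ \sin k\cdot x)$ has variance $s^2$. With $g(z,u)=z$ and $\Sigma=\sigma^2I$, its loss is $O(s^2|k\cdot\omega|^2)$, which a suitable $k$ makes arbitrarily small.

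## 4. Expansion and Collapse of the Latent Map

### 4.1. A Dichotomy for the Objective

Shu et al. introduced the noise $\epsilon$ to set the expansion favored by $\ell_{\rm cpc}$ against the contraction favored by $\ell_{\rm cons}$. We measure the size of the latent map by $\operatorname{Var}E=\mathbb E|E(X')-\mathbb E\,E(X')|^2$. Whether a balance is possible depends on $W$ (proved in Appendix B.1).

**Theorem 3.** *Fix $n\ge2$.*

*(a) If $W\neq\{0\}$, then $\sup J=\lambda_1\ln K$ for all weights. The supremum is approached by models with linear $g$ and is not attained. Along every maximizing sequence, $\operatorname{Var}E\to\infty$.*

*(b) If $W=\{0\}$, there is a constant $\kappa$, depending only on the system, $\sigma$, $\delta$ and $K$, such that every model satisfies $\ell_{\rm cpc}\le\kappa\mathcal L$. Hence $\sup J<\lambda_1\ln K$ for all weights. If $\min(\lambda_2,\lambda_3)>\kappa\lambda_1$, then $\max J=0$ and every maximizer has $\operatorname{Var}E=0$.*

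In case (a), no choice of $\sigma$ gives an optimal map of finite size. A finite size must come from outside the objective, for instance from weight decay. In case (b), contrastive information has a positive price in loss, which extra latent dimensions cannot remove.

### 4.2. Exactly Consistent Models

The linear models in Theorem 3(a) are
$$E=(sh,\ \alpha_h/s),\qquad g(z,u)=(s^2z_2+s\beta_h\cdot u,\ 0),\qquad\Sigma=\sigma^2I,\tag{3}$$
where $h$ is additive and functions are extended by zero. They store the drift in a coordinate so small that mispredicting it costs almost nothing. Their two-step prediction does not depend on the initial state. A nearly optimal value of $J$ therefore does not certify a useful planning model.

The proof of Theorem 2 uses the same device. It can be avoided when the state has global feedforward coordinates (proved in Appendix B.2).

**Proposition 1.** *Let $\mathcal M=\mathbb R^d$, without Assumption 1, and suppose that*
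$$x_k'=a_k(x)+b_k(x_1,\dots,x_{k-1})\cdot u,\qquad k=1,\dots,d .$$
*For $s\geq1$, the encoder $E(x)=(s^{2d}x_1,s^{2d-1}x_2,\dots,s^{d+1}x_d)$ admits latent dynamics with $\Delta=0$ and $\ell_{\rm curv}=O(s^{-2})$.*

## 5. Examples

**Scalar bilinear system.** Let $x'=(1+u)x$, with $\mathcal X=(1,2)$ and $\mathcal U=(-\frac12,\frac12)$. A single link verifies Assumption 1. An affine feature is affine on each interval $(x/2,3x/2)$, so $V$ is spanned by the centered coordinate. Its gain $x$ is not constant, and hence $W=\{0\}$.

The noise is essential to this conclusion. The encoder $t\ln x$ is injective and has exact dynamics $z'=z+t\ln(1+u)$, whose curvature vanishes as $t\to0$. It becomes flat only by shrinking below the noise.

**Unicycle.** The state is a heading $\theta\in\Theta$ and a position $p$ in an open square, with
$$\theta'=\theta+u_1,\qquad p'=p+u_2\,e(\theta),\qquad e(\theta)=(\cos\theta,\sin\theta).$$
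One link leads from $(\theta,p)$ to $(\theta_1,\ p+u_2e(\theta)-v_2e(\theta_1))$, for any $\theta_1$ near $\theta$. When $\theta_1\ne\theta$, these positions fill a neighborhood of $p$. So Assumption 1 holds.

Let $h$ be additive with gain $(b_1,b_2)$. Differentiating (2) at $u=0$ gives $\partial_\theta h=b_1$ and $e(\theta)\cdot\nabla_ph=b_2$. The first equation makes $\nabla_ph$ independent of $\theta$, and the second then forces $\nabla_ph=0$. Thus $h$ is an affine function of $\theta$. Every coordinate of an exact linear latent model is additive, so no such model retains the position.

If $\Theta$ is a bounded interval, Proposition 1 nevertheless shows that the whole state is recoverable. If $\Theta$ is the circle, periodicity forces $b_1=0$, so $W=\{0\}$ and only constants are recoverable. The local dynamics are the same in the two cases.

**Pendulum.** Consider $\dot q=p$, $\dot p=u-\sin q$, with $q$ on the circle, $\mathcal U=(-1,1)$, and $\mathcal X=\{p^2/2-\cos q<H_0\}$ for some $H_0>1$. Under the Euler discretization, $p$ is an additive feature, so the models (3) approach $\lambda_1\ln K$. That construction does not need Assumption 1. Exact sampling gives the opposite outcome (proved in Appendix B.3).

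**Proposition 2.** *Let $f$ be the time-$\tau$ flow of the pendulum with the torque held constant. For all sufficiently small $\tau>0$, Assumption 1 holds and $W=\{0\}$.*

We make no claim that the constants in Theorems 1 and 3 are uniform in $\tau$.

## 6. Related Work

**LCE Approaches.** Levine et al. (2020) and Shu et al. (2020) bound control suboptimality in terms of consistency and curvature, and leave open how small these losses can be. Das et al. (2026) bound the curvature induced by a given encoder from above, using its conditioning and derivatives. To our knowledge, Theorems 1 and 2 give the first characterization of what is achievable over all encoders.

**Koopman Embeddings.** Shang et al. (2026) characterize the discrete-time systems that admit an exact linear embedding with linear state recovery. Heeg and Worthmann (2026) and Deka (2026) give related conditions, and Katayama and Susuki (2026) treat exact bilinear embeddings. Our results allow approximate nonlinear models, discontinuous encoders, arbitrary read-outs and partial recovery. The resulting class is different: Section 5 shows that an exact linear embedding is not necessary, and that an exact bilinear one is not sufficient. The sensitivity of one-step residuals to the scaling of coordinates, which (3) exploits, was noted by Haseli and Cortés (2023).

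**Identifiability.** Saengkyongam et al. (2024) identify latent variables up to an affine map when actions affect them linearly. Klindt et al. (2026) and Zhang et al. (2026) prove linear identifiability for predictive models under Gaussian assumptions. We do not assume that the true system has such a form, and instead determine which features the objective selects.

**Geometric Tools.** Feedforward forms are classical in nonlinear stabilization (Teel, 1996; Mazenc and Praly, 1996), where the drift is triangular too. Flattening a triangular structure by graded rescaling is familiar from almost flat manifolds (Gromov, 1978). Links are the forward-backward moves of Jakubczyk and Sontag (1990). The proof of Lemma 1 iterates averages along curves until they smooth, as in Christ et al. (1999). Its first conclusions resemble results of Antonelli and Le Donne (2022) on horizontally polynomial functions on Lie groups.

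## 7. Conclusion

For accessible analytic systems, consistency and low curvature allow a noisy code to retain exactly the functions of the feedforward features. The obstruction lies in how the action enters the dynamics, and it persists in every latent dimension. Our results concern population losses, deterministic transitions and a latent covariance that does not depend on the input. The constants come from compactness arguments and are not explicit. Estimating them, and extending the analysis to process noise, would show how strongly the obstruction affects trained models.

# Supplementary Materials

## A. Proofs in Section 3

### A.1. Proof of Lemma 1

Take Borel functions $h\in L^2(X')$ and $\gamma=(\alpha,\beta)\in L^2(\mathcal X;\mathbb R^{1+m})$. Write $\hat u=(1,u)$ and
$$e(x,u)=h(f(x,u))-\hat u^\top\gamma(x).$$

**An integral representation.** Fix $x_*\in\overline{\mathcal X}$. Given $x_0=x$ and $t=(u_1,v_1,\dots,u_l,v_l)\in\mathcal U^{2l}$, put $x_j=f_{v_j}^{-1}f_{u_j}(x_{j-1})$. By Assumption 1 and Sard's theorem, there are $l$ and $t_*$ such that, at $(x_*,t_*)$, the points $x_1,\dots,x_l$ lie in $\mathcal X$ and $\partial x_l/\partial t$ has rank $d$.

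Split the coordinates of $t$ as $(t',t'')$ with $\partial x_l/\partial t'$ invertible. Choose a ball $O$ around $x_*$ and a product $\mathcal B$ of $2l$ balls around $t_*$. Take them so small that, near $\overline O\times\overline{\mathcal B}$, the points $x_1,\dots,x_l$ stay in $\mathcal X$ and $(x,t)\mapsto(x,x_l,t'')$ is an analytic diffeomorphism onto its image.

For $x\in O\cap\mathcal X$, the equality $f(x_{j-1},u_j)=f(x_j,v_j)$ gives
$$\hat u_j^\top\gamma(x_{j-1})=\hat v_j^\top\gamma(x_j)+e(x_j,v_j)-e(x_{j-1},u_j).\tag{4}$$
Let $\chi_j,\chi_j'$ be smooth probability densities with compact support in the balls for $u_j,v_j$. Put $G_j=\int\chi_j(u)\hat u\hat u^\top du$ and $\psi_j(u)=\chi_j(u)G_j^{-1}\hat u$, so that $\int\psi_j(u)\hat u^\top du=I$.

Multiply (4) by $\psi_j(u_j)\chi_j'(v_j)$ and integrate over $(u_j,v_j)$. The left side becomes $\gamma(x_{j-1})$, since $x_{j-1}$ does not depend on these variables. Substituting successively for $j=1,\dots,l$ yields
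$$\gamma(x)=\int_{\mathcal B}\Pi(t)\gamma(x_l)\,dt+\mathcal R(x),\qquad \Pi(t)=\prod_{j=1}^l\psi_j(u_j)\chi'_j(v_j)\hat v_j^\top.$$
The remainder $\mathcal R$ is a sum of integrals of $e(x_j,v_j)$ and $e(x_{j-1},u_j)$ against bounded weights. For fixed $t$, each map $x\mapsto x_j$ is a diffeomorphism with Jacobian bounded below. Cauchy–Schwarz and a change of variables therefore give $\|\mathcal R\|_{L^2(O\cap\mathcal X)}\le C\|e\|$.

Now change variables from $t$ to $(y,t'')$, where $y=x_l$. Denote the inverse by $t=T(x,y,t'')$ and its Jacobian factor by $\jmath$. Then
$$\gamma(x)=\int_{\mathcal X}\Gamma(x,y)\gamma(y)\,dy+\mathcal R(x),\qquad \Gamma(x,y)=\int\Pi(T)\,\jmath\,dt''.\tag{5}$$
The kernel $\Gamma$ is smooth and bounded for $x\in O$, because $\Pi$ has compact support in $\mathcal B$.

**The inequality.** Cover $\overline{\mathcal X}$ by finitely many balls $O$, and partition $\mathcal X$ accordingly. Equation (5) gives a Hilbert–Schmidt operator $\mathcal T$ with $\|\gamma-\mathcal T\gamma\|\le C\|e\|$. Since $\|h\|\le C(\|\gamma\|+\|e\|)$, we obtain
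$$\|(h,\gamma)\|\le C(\|e\|+\|\mathcal T\gamma\|).$$
We use the following lemma of Peetre (1961). If a bounded operator $\mathcal A$ between Hilbert spaces satisfies $\|\xi\|\le C(\|\mathcal A\xi\|+\|\mathcal T\xi\|)$ with $\mathcal T$ compact, then its kernel is finite-dimensional and $\operatorname{dist}(\xi,\ker\mathcal A)\le C'\|\mathcal A\xi\|$.

Apply this to $(h,\gamma)\mapsto e$. The first components of the kernel form the space $V\oplus\mathbb R$. This proves finite-dimensionality and the stated inequality.

**Regularity.** Suppose $e=0$ almost everywhere. For each $k\geq1$, choose the densities so that $|\partial^{\mathbf a}\chi|\le C(Ck)^{|\mathbf a|}$ for $|\mathbf a|\le k$. Such densities are obtained by convolving a fixed uniform density with $k$ mollifiers of radius $c/k$ (Hörmander, 1983, §1.4). They are uniformly bounded, so the matrices $G_j^{-1}$ are uniformly bounded too. Hence $\Pi$ obeys derivative bounds of the same form.

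The degree-$k$ Taylor polynomial of $\Pi$ at any point is then bounded by $Ce^{Ck}$ on the complex unit ball around that point. When computing a $k$th derivative of $\Pi(T)\jmath$, we may replace $\Pi$ by this polynomial. The functions $T$ and $\jmath$ extend holomorphically to a fixed complex neighborhood. Cauchy's estimate thus shows that the resulting kernel $\Gamma_k$ satisfies
$$|\partial_x^{\mathbf a}\Gamma_k|\le C^{k+1}\mathbf a!\qquad(|\mathbf a|=k).$$

The smooth functions $\gamma_k=\int\Gamma_k(\cdot,y)\gamma(y)\,dy$ on $O$ all equal $\gamma$ almost everywhere on $O\cap\mathcal X$. The closure of this open set contains $x_*$, so they share one Taylor series at $x_*$. Its coefficients of degree $k$ are at most $C^{k+1}$. Its partial sum of degree $k-1$ differs from $\gamma_k(x)$ by at most $C^{k+1}|x-x_*|^k$. So the series converges near $x_*$, and its sum agrees with $\gamma$ almost everywhere on $\mathcal X$ there.

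Thus $\gamma$ has a version that, near each point of $\overline{\mathcal X}$, is the restriction of an analytic function. In particular, it is bounded and has a subanalytic graph.

Finally, consider the analytic functions $y\mapsto\hat u^\top\gamma(f_u^{-1}y)$ on $f_u(\mathcal X)$. They equal $h(y)$ for almost every $(y,u)$, so by joint continuity they agree on overlaps. They define an analytic version of $h$ on $\mathcal X'$ that satisfies (2) everywhere. Its graph is an analytic image of the bounded subanalytic set $\operatorname{graph}(\gamma)\times\mathcal U$, and is therefore subanalytic. ∎

### A.2. Proof of Lemma 2

Let $Z=E(X)$, and let $T_{\zeta,v}$ be the first-order Taylor polynomial of $g$ at $(\zeta,v)$. By definition,
$$\ell_{\rm curv}=\mathbb E\,|g(Z,U)-T_{Z+\eta_z,\,U+\eta_u}(Z,U)|^2 .$$
Given $U$, the density of $U+\eta_u$ is bounded below on $\mathcal U$ by a constant. At the cost of a constant factor, we may therefore replace $U+\eta_u$ by an independent uniform action $\bar U$. By (1), $\mathbb E|r|^2\le C\mathcal L$. Hence
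$$\mathbb E\,|E(X')-T_{Z+\eta_z,\bar U}(Z,U)|^2\le C\mathcal L .$$
Fix a value $v$ of $\bar U$ for which the same bound holds conditionally, and put $B=\partial_ug(\cdot,v)$. Given $(X,\eta_z)$, the Taylor polynomial is affine in $U$ with slope $B(Z+\eta_z)$. By Pythagoras, the conditional error is at least
$$\mathbb E\,|E(X')-a(X)-b(X)U|^2+\lambda_{\min}(\operatorname{Cov}U)\,\mathbb E\,\|b(X)-B(Z+\eta_z)\|^2.\qquad∎$$

### A.3. Proof of Theorem 1

Write $\bar E=E-\mathbb E\,E(X')$. Call a subspace $S\subseteq V$ *rigid* if there are $C,\mathcal L_0>0$ such that every model with $\mathcal L\le\mathcal L_0$ satisfies
$$\sum_{i=1}^n\operatorname{dist}(\bar E_i,S)^2\le C\mathcal L .$$
By Lemma 2, and Lemma 1 applied to each coordinate, $V$ is rigid. Let $S$ be a rigid subspace of least dimension. We show that $S$ is feedforward. Then $S\subseteq W$, which proves the theorem.

In this proof, $w$ denotes an orthonormal basis of $S$, and $\beta$ is the matrix whose rows are its gains. Decompose $\bar E=Aw+\rho$ orthogonally, so that $\mathbb E|\rho(X')|^2\le C\mathcal L$. The least-squares slope is a bounded linear map from $L^2(X')$ to $L^2(\mathcal X;\mathbb R^m)$. Hence $\mathbb E\|b(X)-A\beta(X)\|^2\le C\mathcal L$. By Lemma 2, the function
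$$\mu(x)=\mathbb E_{\eta_z}\|A\beta(x)-B(E(x)+\eta_z)\|^2$$
satisfies $\mathbb E\,\mu(X)\le C\mathcal L$.

**A two-point estimate.** Let $(Y,\tilde Y)$ be a random pair in a compact set $Q\subset\mathcal X_0$, with bounded marginal densities. Write $[\phi]=\phi(Y)-\phi(\tilde Y)$. We claim that if $|A[w]|\le1$ and $\|A[\beta]\|\le M$ almost surely, then
$$\mathbb E\,\|A[\beta]\|^2\le C(1+M^2)\mathcal L,\tag{6}$$
where $C$ depends on the pair only through $Q$ and the density bound.

Both marginals are dominated by constant multiples of the law of $X$ and of the law of $X'$. By Markov's inequality, the event $\{|\rho(Y)|\le1,\ |\rho(\tilde Y)|\le1\}$ fails with probability at most $C\mathcal L$. Its complement contributes at most $CM^2\mathcal L$ to (6).

On this event, $|E(Y)-E(\tilde Y)|\le3$. The minimum of the densities of $\mathcal N(E(Y),\delta^2I)$ and $\mathcal N(E(\tilde Y),\delta^2I)$ then has integral at least $2\Phi(-3/(2\delta))$ in every dimension, where $\Phi$ is the standard normal distribution function. Integrate
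$$\|A[\beta]\|^2\le2\|A\beta(Y)-B(\zeta)\|^2+2\|A\beta(\tilde Y)-B(\zeta)\|^2$$
over $\zeta$ against this minimum. This gives $\|A[\beta]\|^2\le C(\mu(Y)+\mu(\tilde Y))$ on the event, and (6) follows.

**Condition (F1).** Let $Y$ be uniform on $\mathcal X_0$, and let $\tilde Y$ be a conditionally independent copy given $w(Y)$. Then $[w]=0$. If (F1) fails, $[\beta]\neq0$ with positive probability. Condition on both points lying in a compact set $Q\subset\mathcal X_0$, chosen large enough that this remains true. The marginal densities stay bounded.

The subspace $S'=\{h\in S:[\beta_h]=0\text{ a.s.}\}$ is proper. Choose the orthonormal basis as $w=(w',w'')$ with $w'$ spanning $S'$, and split $A=(A',A'')$. The quadratic form $h\mapsto\mathbb E|[\beta_h]|^2$ is positive definite on the span of $w''$. Summing over the rows of $A$ gives $\mathbb E\|A[\beta]\|^2\ge c\|A''\|^2$. We also have $\|A[\beta]\|\le C\|A''\|$ almost surely. So (6) yields
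$$c\|A''\|^2\le C(1+\|A''\|^2)\mathcal L .$$
For $\mathcal L$ below a fixed threshold, this implies $\|A''\|^2\le C\mathcal L$. Then $S'$ is rigid, contradicting minimality. So (F1) holds, and it does so for every basis of $S$.

**Condition (F2).** Let $S'\subseteq S$ have the largest dimension among subspaces with a basis satisfying (F2), allowing $S'=\{0\}$. Suppose $S'\neq S$. Split $w=(w',w'')$, $\beta=(\beta',\beta'')$ and $A=(A',A'')$ as before.

Let $h$ be a unit vector in the span of $w''$. By maximality, the differential of some entry of $\beta_h$ lies outside the span of $dw'$ on a subset of $\mathcal X_0$ of positive measure. By analyticity, this subset contains a point where $dw'$ has maximal rank. Near that point, $\ker dw'$ is a smooth subbundle. So there is a smooth vector field $\xi$, compactly supported in $\mathcal X_0$, with $\xi w'=0$ and $\xi\beta_h\not\equiv0$. Condition (F2) for $S'$ and continuity also give $\xi\beta'=0$.

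By compactness of the unit sphere, finitely many such fields $\xi_j$ satisfy
$$\sum_j\int|\xi_j\beta_h|^2\ge c\|h\|^2\qquad\text{for all }h\in\operatorname{span}w''.$$
Let $Y$ be uniform on a compact set $Q\subset\mathcal X_0$ that contains their supports. Choose one of the fields uniformly at random, and let $\tilde Y$ be the image of $Y$ under its time-$\tau$ flow. For $\tau\leq1$, both points lie in $Q$ and have uniformly bounded densities.

We have $[w']=0$ and $[\beta']=0$. Taylor's formula gives constants $\tau_0\in(0,1]$ and $C_1$ such that, for $\tau\le\tau_0$,
$$\max\big(|A[w]|,\ \|A[\beta]\|\big)\le C_1\tau\|A''\|,\qquad \mathbb E\|A[\beta]\|^2\ge c\tau^2\|A''\|^2 .$$
If $A''\ne0$, take $\tau=\min\{\tau_0,\ 1/(C_1\|A''\|)\}$. Then (6) applies with $M=1$ and gives
$$\min\{\tau_0^2\|A''\|^2,\ C_1^{-2}\}\le C\mathcal L .$$
For $\mathcal L$ below a fixed threshold, the minimum must be its first entry. So $\|A''\|^2\le C\mathcal L$ and $S'$ is rigid, again a contradiction. ∎

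### A.4. Proof of Theorem 2

Assume $N\ge1$, since otherwise a constant encoder suffices. Condition (F2) is local, and it may degenerate where $w$ is singular or where its image crosses itself. We first show that the affected set is polynomially small. We then use extra coordinates to move that set a logarithmic distance away.

We embed each circle in the plane and use two facts about globally subanalytic sets, a class that includes all bounded subanalytic sets.

- They form an o-minimal structure (van den Dries and Miller, 1996). In particular, they are closed under first-order definitions and obey the fiber dimension formula. A set of dimension $k$ is a $k$-dimensional $C^1$ submanifold near each of its points, outside a subset of smaller dimension. Functions of one variable have convergent Puiseux expansions at infinity.
- In a globally subanalytic family of sets of dimension at most $d$ and finite $d$-dimensional volume, the volume is a polynomial in finitely many globally subanalytic functions of the parameter and their logarithms (Comte et al., 2000).

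For a real parameter $\Lambda\to\infty$, such a volume is therefore a polynomial in $\ln\Lambda$ whose coefficients are Puiseux series. If it tends to zero, it is $O(\Lambda^{-c})$ for some $c>0$.

**The regular set.** Let $\Omega\subseteq\mathcal X_0$ be the open set of full measure on which every map $(w_1,\dots,w_k)$ has maximal rank. Let $d_w$ be the rank of $w$ there. The image $w(\Omega)$ has dimension $d_w$. Let $\mathcal Y$ be the set of its points near which it is a $d_w$-dimensional $C^1$ submanifold of $\mathbb R^N$.

The fibers of $w$ in $\Omega$ have dimension $d-d_w$. So the open set $\mathcal X_1=\Omega\cap w^{-1}(\mathcal Y)$ has full measure in $\mathcal X_0$, and $w:\mathcal X_1\to\mathcal Y$ is a surjective submersion.

By (F1), $\beta=\tilde\beta\circ w$ almost everywhere for some measurable $\tilde\beta$. In each submersion chart, Fubini's theorem and continuity show that $\beta$ is constant along the fibers. This gives a local $C^1$ version of $\tilde\beta$. Continuous versions agree on overlaps, so we may take $\tilde\beta\in C^1(\mathcal Y)$ with $\beta=\tilde\beta\circ w$ throughout $\mathcal X_1$.

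The projection of $\mathcal Y$ onto its first $k-1$ coordinates has constant rank. By (F2) and continuity, $d\tilde\beta_k$ vanishes on the kernel of its differential. By the rank theorem, $\tilde\beta_k$ is locally a $C^1$ function of some of those coordinates.

Write $w_{<k}=(w_1,\dots,w_{k-1})$. Let $G_\Lambda$ be the set of $x\in\mathcal X_1$ such that, for all $y\in\mathcal X_1$ and all $k$,
$$|w(x)-w(y)|\le1/\Lambda\ \Longrightarrow\ |\beta_k(x)-\beta_k(y)|\le\Lambda\,|w_{<k}(x)-w_{<k}(y)|.\tag{7}$$
These sets form an increasing, globally subanalytic family. By the previous paragraph, their union is $\mathcal X_1$. Hence $\operatorname{vol}(\mathcal X_0\setminus G_\Lambda)=O(\Lambda^{-c})$.

**The encoder.** Put $D=\operatorname{diag}(s^N,\dots,s)$ and $R=\ln s$. Call the points of $\mathcal X\setminus G_{\sqrt s}$ *bad*. Since $X'$ lies in $\mathcal X'$ and has bounded density, it is bad with probability $O(s^{-c})$.

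Partition the range of $D\beta$ into $s^{O(1)}$ cells of diameter at most $1/s$. Label the cells by distinct nonzero words in $\{0,1\}^q$, with $q=O(\ln s)$. Let $\omega(x)$ be the label of the cell containing $D\beta(x)$ when $x$ is bad, and let $\omega(x)=0$ otherwise. Extend $w$ and its drift $\alpha$ by zero, and define
$$\tilde E=(Dw,\ 2R\,\omega),\qquad E=(\tilde E,\ \alpha/s).$$
The dimension is $n=2N+q$. For large $s$ and all $x,y\in\mathcal X$, we claim that
$$|\tilde E(x)-\tilde E(y)|\le R\ \Longrightarrow\ \|D\beta(x)-D\beta(y)\|\le\vartheta:=R\sqrt{N/s}.\tag{8}$$
The hypothesis forces $\omega(x)=\omega(y)$. If this word is nonzero, the two gains lie in one cell. Otherwise both points lie in $G_{\sqrt s}$, and
$$|w(x)-w(y)|\le R/s\le 1/\sqrt s,\qquad |w_{<k}(x)-w_{<k}(y)|\le R/s^{N+2-k}.$$
By (7), row $k$ of $D\beta(x)-D\beta(y)$ has norm at most $s^{N+1-k}\sqrt s\,R/s^{N+2-k}=R/\sqrt s$. This proves (8).

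**The latent dynamics.** Choose finitely many $x_i\in\mathcal X$ whose images form a $1$-net of $\tilde E(\mathcal X)$. Set $B_0(\zeta)=D\beta(x_i)$, where $\tilde E(x_i)$ is nearest to $\zeta$. For $x\in\mathcal X$ and $|\zeta-\tilde E(x)|\le R/3$, that nearest point is within $2R/3+1\le R$ of $\tilde E(x)$. So (8) gives $\|B_0(\zeta)-D\beta(x)\|\le\vartheta$.

Let $B=B_0*\varphi$, where $\varphi$ is a smooth probability density supported in the unit ball with $\int|\nabla\varphi|\le Cn^2$. A product of one-dimensional bumps has this property. For every $x\in\mathcal X$,
$$\|B(\zeta)-D\beta(x)\|\le\vartheta,\quad\|\nabla B(\zeta)\|\le Cn^2\vartheta\qquad\text{when }|\zeta-\tilde E(x)|\le R/4.\tag{9}$$
Both $B$ and $\nabla B$ are bounded everywhere by $Cn^2s^N$. Write a latent point as $(\zeta,y)$, where $y$ is the last block. Take $\Sigma=\sigma^2I$ and
$$g(\zeta,y,u)=(sDy+B(\zeta)u,\ 0,\ 0).$$

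**The losses.** By (2), the residual is
$$r=\big((D\beta(X)-B(\tilde E(X)))U,\ \ 2R\,\omega(X'),\ \ \alpha(X')/s\big).$$
Hence $\Delta\le C(\vartheta^2+R^2qs^{-c}+s^{-2})$.

The linear term of $g$ has no curvature. With $\zeta=\tilde E(X)$, the vector inside $\ell_{\rm curv}$ has only one nonzero block,
$$\big(B(\zeta+\eta_\zeta)-B(\zeta)\big)U-\big(\nabla B(\zeta+\eta_\zeta)\eta_\zeta\big)(U+\eta_u).$$
By (9), the event $|\eta_\zeta|\le R/4$ contributes at most $Cn^4R^2\vartheta^2$. Its complement has probability at most $2^{n/2}e^{-R^2/(64\delta^2)}$, which decays faster than any power of $s$. By Cauchy–Schwarz and the global bounds on $B$ and $\nabla B$, so does its contribution. Since $n$ and $R$ are $O(\ln s)$, we conclude that $\mathcal L=O(s^{-c'})$ for some $c'>0$. ∎

### A.5. Proof of Corollary 1

Suppose $\phi$ is recoverable. By Theorem 1, $E_k=z_k+A_kw+\rho_k$ with $\mathbb E|\rho_k(X')|^2\to0$. Deleting $\rho_k$ changes the joint law of $(X',E_k(X')+\epsilon)$ by at most $\mathbb E|\rho_k(X')|/\sigma$ in total variation. So $\psi_k(z_k+A_kw(X')+\epsilon)\to\phi(X')$ in probability. After truncating $\psi_k$, the convergence holds in $L^2$. Averaging over $\epsilon$ shows that $\phi$ is an $L^2$ limit of functions of $w$, and hence is itself a function of $w$.

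Conversely, take the models of Theorem 2. Multiplying the first $N$ noisy coordinates by $D^{-1}$ recovers $w(X')$ with error tending to zero. So bounded continuous functions of $w$ are recoverable. They are dense in probability among the bounded measurable functions of $w$, and a diagonal argument completes the proof. ∎

## B. Proofs in Sections 4 and 5

### B.1. Proof of Theorem 3

**(a)** Take a nonconstant additive feature $h$ and the models (3), padded with zero coordinates. They have $\ell_{\rm curv}=0$ and $\Delta=O(s^{-2})$. Since $g(P_j)=(sh(X_j'),0,\dots,0)$,
$$\ln K-\ell_{\rm cpc}=\mathbb E\ln\Big(1+\sum_{j\ge2}\exp\frac{\epsilon_1^2-\big(\epsilon_1+s(h(X_1')-h(X_j'))\big)^2}{2\sigma^2}\Big),$$
where $\epsilon_1$ is the first coordinate of $\epsilon$. The variable $h(X')$ has no atoms, because $h$ is analytic and nonconstant on a connected set. So the integrand tends to zero almost surely. It is dominated by $\ln K+\epsilon_1^2/2\sigma^2$, and hence $J\to\lambda_1\ln K$.

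Now consider any model. Let $\varphi_j$ be the density of $\mathcal N(E(X_j'),\sigma^2I)$, and put $\varrho(y)=F(y\mid P_2)/F(y\mid P_1)$. Keeping one negative sample and symmetrizing gives
$$\ln K-\ell_{\rm cpc}\ge\tfrac12\,\mathbb E\!\int\big(\varphi_1\ln(1+\varrho)+\varphi_2\ln(1+1/\varrho)\big)\ge\ln2\cdot\mathbb E\!\int\min(\varphi_1,\varphi_2),$$
since $(1+\varrho)(1+1/\varrho)\ge4$. The right side is positive, so the supremum is not attained. It tends to zero only if $|E(X_1')-E(X_2')|\to\infty$ in probability, which forces $\operatorname{Var}E\to\infty$.

**(b)** The contrastive objective is a lower bound on mutual information (Poole et al., 2019). Together with data processing and the Gaussian channel bound, this gives
$$\ell_{\rm cpc}\le I(E(X')+\epsilon\,;P)\le I(E(X')+\epsilon\,;X')\le\operatorname{Var}E/2\sigma^2 .$$
If $\mathcal L\le\mathcal L_0$, Theorem 1 bounds the right side by $C\mathcal L$. Otherwise $\ell_{\rm cpc}\le\ln K\le\mathcal L\ln K/\mathcal L_0$. This proves $\ell_{\rm cpc}\le\kappa\mathcal L$.

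With $\lambda=\min(\lambda_2,\lambda_3)$, it follows that
$$J\le\lambda_1\min(\ln K,\kappa\mathcal L)-\lambda\mathcal L\le\max(0,\lambda_1-\lambda/\kappa)\ln K<\lambda_1\ln K .$$
If $\lambda>\kappa\lambda_1$, then $J\ge0$ forces $\mathcal L=0$, and Theorem 1 gives $\operatorname{Var}E=0$. A constant encoder attains $J=0$. ∎

### B.2. Proof of Proposition 1

Multiply each $a_k$ and $b_k$ by a smooth cutoff in its own variables, equal to one on the relevant projection of $\mathcal X$. The resulting map $\tilde f$ has the same triangular form, has coefficients with bounded derivatives, and equals $f$ on $\mathcal X\times\mathbb R^m$.

Put $s_k=s^{2d+1-k}$, $D=\operatorname{diag}(s_k)$, $g(z,u)=D\tilde f(D^{-1}z,u)$ and $\Sigma=\sigma^2I$. Then $\Delta=0$ and $\partial_u^2g=0$. The second derivatives in $z$ satisfy
$$|\partial_{z_i}\partial_{z_j}g_k|\le C(1+|u|)\frac{s_k}{s_is_j}\le \frac{C(1+|u|)}{s^{2}}.$$
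The mixed derivative $\partial_{z_i}\partial_ug_k$ vanishes unless $i<k$, and in that case it is at most $Cs_k/s_i\le C/s$. Taylor's theorem gives $\ell_{\rm curv}=O(s^{-2})$. ∎

### B.3. Proof of Proposition 2

Conservation of energy gives $f_0(\mathcal X)=\mathcal X$, so $\mathcal X_0=\mathcal X$. Define the response to the action at the end state $y$ by
$$Z_u(y)=\partial_uf(x,u)\big|_{x=f_u^{-1}(y)} .$$

**Expansion of the response.** Rescale time by $\tau$, and put $\tilde p=\tau p$, $\nu=\tau^2u$ and $\mu=\tau^2$. These linear changes do not affect linear independence. The equation becomes $\ddot q=\nu-\mu\sin q$ on $[0,1]$. The response becomes $Z=(\xi(1),\dot\xi(1))$, where
$$\ddot\xi=1-\mu\,\xi\cos q(t),\qquad \xi(0)=\dot\xi(0)=0,$$
along the trajectory that ends at $(q,\tilde p)$. At $\mu=0$, we have $\xi(t)=t^2/2$ and $q(1-t)=q-\tilde pt+\nu t^2/2$. Solutions are analytic in all parameters, so
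$$Z=(\tfrac12,1)-\mu\int_0^1(t,1)\,\frac{(1-t)^2}2\cos\big(q-\tilde pt+\nu t^2/2\big)\,dt+O(\mu^2),$$
and the expansion may be differentiated in $\nu$. Thus, uniformly on $\overline{\mathcal X}$ as $\tau\to0$,
$$\mu^{-1}\partial_\nu^jZ\big|_{\nu=0}\to-c_j\cos^{(j)}(q)\Big(\frac{2j+1}{2j+4},\ 1\Big),\qquad c_j>0 .$$
For $j=1,2,3$, the fractions are $\frac12,\frac58,\frac7{10}$. For small $\tau$, this has two consequences at $u=0$.

1. At every $y\in\overline{\mathcal X}$, the vector $Z$ is linearly independent of $\partial_u^2Z$ or of $\partial_u^3Z$, because $\cos q$ and $\sin q$ have no common zero. So the vectors $Z_u(y)$, for $u$ in any neighborhood of zero, span the plane.
2. Near $y=(\pi/4,0)\in\mathcal X$, the vectors $\partial_uZ$ and $\partial_u^2Z$ are linearly independent.

**Accessibility.** Let $x_0\in\mathcal X$ and $y=f_0(x_0)$. Choose small $u,u'$ with $Z_u(y)$ and $Z_{u'}(y)$ independent. The map
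$$(v,v')\mapsto (f_0^{-1}f_{v'})(f_{u'}^{-1}f_v)(f_u^{-1}f_0)(x_0)$$
describes a chain of three links that stays in $\mathcal X$ for $(v,v')$ near $(u,u')$. At $(u,u')$, its two partial derivatives are the images of $Z_u(y)$ and $Z_{u'}(y)$ under $\nabla f_0^{-1}(y)$. Its image therefore contains an open set.

If $x_0\in\partial\mathcal X$, the unforced trajectory has energy $H_0>1$, so its velocity never vanishes. A small torque of the opposite sign changes the energy by $u\int p\,dt<0$. The link $f_0^{-1}f_u$ then moves $x_0$ into $\mathcal X$. This verifies Assumption 1.

**Additive features.** Let $h$ be additive with gain $b$. Differentiating (2) gives $dh(y)Z_u(y)=b$ for $y\in\mathcal X$ and $u$ near zero. So $dh$ annihilates $\partial_uZ$ and $\partial_u^2Z$, and it vanishes near $(\pi/4,0)$. By Lemma 1, $h$ is analytic on the connected set $\mathcal X'$, and is therefore constant. Hence $W=\{0\}$. ∎
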